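\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Emon}{\mathcal E^{\mathrm{mon}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{center}
{\bf\LARGE Regularization-wise double descent in linear regression:\\[4pt]
What it costs to eliminate it for all signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The risk of ridge regression can be double-descent shaped in the regularization strength. Yilmaz and Heckel removed this effect by scaling the penalty of each feature according to its true coefficient. We study what it costs to remove the effect for all coefficient vectors at once, using linear estimators and more samples $n$ than features $d$. Scaling the penalty is expensive. If the sample covariance is comparable to the population covariance, the signal and noise levels are constant, and $d\ge n^{1/3}$, then any positive definite penalty that makes all risk curves U-shaped has excess risk $\Omega(n^{-2/3})$, even where plain ridge achieves $O(\log n/n)$. The exponent is sharp. In contrast, relaxing the shrinkage of different features at different speeds is cheap. We give an explicit schedule whose risk is convex for every signal and whose best risk is within a factor $9/4$ of that of the best monotone shrinkage rule. For orthogonal designs, we show that the optimal dimension-free factor over all paths of linear estimators is exactly $2.149\ldots$, the root of an explicit equation.
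\end{abstract}

\section{Introduction}

A regularization parameter is usually tuned with a U-shaped curve in mind: one weakens the regularization until the test error starts to rise. This picture can be wrong. Double descent, best known as a function of model size~\cite{Bel19}, also appears as a function of training time and of weight decay~\cite{Nak20}.

Yilmaz and Heckel~\cite{YH22} explained the effect for ridge regression. Each feature contributes a U-shaped curve to the risk, and the minima of these curves need not agree. Their remedy is to give feature $k$ a penalty proportional to $(\theta_k^*)^{-2}$, where $\theta^*$ is the true coefficient vector. This aligns the minima, which removes the double descent and also improves the optimally tuned risk. However, it uses the vector that is being estimated.

We ask how much of this can be achieved without knowing $\theta^*$. Call a path of linear estimators \emph{universal} if its risk is U-shaped for every $\theta^*$. Universal paths exist: one can multiply the least-squares estimate by a common factor in $[0,1]$. But this can increase the optimally tuned excess risk by a factor of order $d$. The question is how accurate a universal path can be. We answer it in the underparameterized linear model of~\cite{YH22}, with the following results.

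\begin{itemize}
\item \textbf{Scaled regularization has a polynomial cost.} Suppose the sample covariance is within a constant factor of the population covariance. If a positive definite penalty $\lambda\,\theta^TP\theta$ gives a universal path, then its excess risk is $\Omega(\min\{n^{-2/3},d/n\})$ for every $\lambda$ and every signal, at constant signal and noise levels. For orthogonal designs, a harmonic penalty attains this bound on suitable signals (Theorem~\ref{thm:scaled}).

\item \textbf{A regularization schedule has a constant cost.} We construct a path whose risk is convex for every signal and whose best excess risk is at most $9/4$ times that of the best monotone shrinkage of least squares (Theorem~\ref{thm:schedule}). For orthogonal designs, the path consists of Tikhonov estimators, and the benchmark includes ridge regression, early stopping and principal component regression. For Gaussian designs with $n\ge d+2$, we obtain a finite-sample comparison with ridge regression (Corollary~\ref{cor:gauss}).

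\item \textbf{Some cost is unavoidable.} For orthogonal designs, the smallest dimension-free factor that universal paths can guarantee against this benchmark is exactly $C_*=2.149\ldots$ (Theorem~\ref{thm:sharp}). Even against plain ridge regression, no factor below $2\log 2=1.386\ldots$ holds for all spectra (Theorem~\ref{thm:ridge}).
\end{itemize}

Thus, eliminating double descent for one known signal improves the best risk, while eliminating it for all signals can force the best risk to get worse.

\section{Related works}

The closest works are~\cite{YH22} and its counterpart for early stopping~\cite{HY21}. In their linear models, both eliminate double descent with parameters that depend on the signal. The risk-optimal penalties go back to Hoerl and Kennard~\cite{HK70}. Wu and Xu~\cite{WX20} found optimal penalty matrices in the overparameterized regime, in terms of the signal covariance. Double descent in the sample or model size can be mitigated by optimal regularization~\cite{Nak21} or by cross-validation~\cite{Pat22}. Those results do not concern the shape of the risk along the regularization path.

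Regarding that shape, Stephenson et al.~\cite{Ste21} showed that the leave-one-out loss of ridge regression can have several local minima, and that under regularity conditions it is quasiconvex for nearly flat spectra. Timmermans and Alvarez~\cite{TA26} examined non-global minima of the ridge risk numerically. For soft thresholding, which is nonlinear, the risk is quasiconvex in the threshold for every signal~\cite{MMB18}. We are not aware of earlier lower bounds on the risk of paths that are U-shaped for every signal.

Our benchmark is the monotone oracle of nonparametric statistics~\cite{CT01}; see also~\cite{Kne94}. The geometrically growing blocks in the proof of Proposition~\ref{prop:peaks} come from that literature. Signal-by-signal comparisons of ridge regression, early stopping and principal component regression appear in~\cite{Dhi13,AKT19,Wu25,Kim26}. They place no constraint on the shape of the risk curve. The bias estimate in the proof of Theorem~\ref{thm:scaled} is the classical saturation of Tikhonov regularization~\cite{EHN96}; the new ingredient is a lower bound on the variance. Lemma~\ref{lem:convex} is in the spirit of the observation of Debreu and Koopmans~\cite{DK82} that quasiconvexity of sums forces convexity of summands.

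\section{Regularization paths without double descent}

We first fix the model and characterize the universal paths. All proofs are in the appendix.

\subsection{Data model and risk}

As in~\cite{YH22}, responses follow $y=\langle x,\theta^*\rangle+z$, with independent $x\sim\mathcal N(0,\Sigma)$ and $z\sim\mathcal N(0,\sigma^2)$. Here $\sigma>0$ and $\Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. An estimate $\hat\theta$ has risk
\[
R(\hat\theta)=\sigma^2+\norm{\Sigma^{1/2}(\hat\theta-\theta^*)}^2 .
\]
Let $X\in\R^{n\times d}$ and $\mathbf y\in\R^n$ hold the training features and responses. Throughout, $n>d$ and $X$ has rank $d$. Unless stated otherwise, we condition on $X$ and average over the training noise. Put
\[
\hat\Sigma=X^TX/n,\qquad G=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2},\qquad \mu=\frac{\sqrt n}{\sigma}\,\Sigma^{1/2}\theta^* .
\]
We call $\mu$ the \emph{signal}.

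A \emph{linear estimator} is $\hat\theta=L\mathbf y$, where $L$ may depend on $X$, $\Sigma$ and $\sigma$, but not on $\mathbf y$ or $\theta^*$. With $W=\Sigma^{1/2}LX\Sigma^{-1/2}$, its excess risk in units of $\sigma^2/n$ is
\begin{equation}\label{eq:risk}
\cE_\mu(L):=\frac{n}{\sigma^2}\Big(\E\big[R(\hat\theta)\mid X\big]-\sigma^2\Big)
=\underbrace{\norm{(I-W)\mu}^2}_{\text{bias }B_\mu}+\underbrace{n\norm{\Sigma^{1/2}L}_F^2}_{\text{variance }V}.
\end{equation}
A \emph{filter} $w\in[0,1]^d$ is the linear estimator that multiplies the $k$-th least-squares coefficient by $w_k$. For a filter, \eqref{eq:risk} reads
\begin{equation}\label{eq:filter}
\cE_\mu(w)=\sum_{k=1}^d\Big(\mu_k^2(1-w_k)^2+\gamma_kw_k^2\Big),\qquad \gamma_k=(G^{-1})_{kk}.
\end{equation}
A filter is \emph{monotone} if $w_1\ge\dots\ge w_d$. We write $\Emon_\mu$ for the minimum of \eqref{eq:filter} over monotone filters.

The design is \emph{orthogonal} if $G=I$. In this case the Tikhonov estimator, which minimizes $\frac1n\norm{\mathbf y-X\theta}^2+\sum_k\lambda_k\theta_k^2$, is the filter $w_k=\sigma_k^2/(\sigma_k^2+\lambda_k)$. Up to normalization, \eqref{eq:filter} is then exactly the risk expression that~\cite{YH22} analyzes for $n\gg d$. Plain ridge regression ($\lambda_k=\lambda$) is a monotone filter, and so is principal component regression. The orthogonal case also covers the in-sample risk of any full-rank design, by taking $\Sigma=\hat\Sigma$ and working in its eigenbasis.

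\subsection{A characterization of universal paths}

A \emph{path} is a continuous family of linear estimators $L(t)$, $t\in[0,T]$, that starts at $L(0)=0$ and ends at an unbiased estimator, $L(T)X=I$. We allow $T=\infty$, and write $\cE_\mu(t)$, $B_\mu(t)$ and $V(t)$ for the quantities in \eqref{eq:risk}. The risk is \emph{U-shaped} if
\[
\cE_\mu(t_2)\le\max\{\cE_\mu(t_1),\cE_\mu(t_3)\}\qquad\text{for all }t_1<t_2<t_3 .
\]
This is quasiconvexity, so monotone curves count as U-shaped. The path is \emph{universal} if its risk is U-shaped for every $\mu\in\R^d$.

Some restriction such as linearity is needed to make the question meaningful. If $\hat\theta$ is an estimator that has already been tuned on the responses, then the risk of $t\hat\theta$ is trivially convex in $t$.

\begin{lemma}\label{lem:convex}
A path is universal if and only if $V(t)$ is nondecreasing and, for every $\mu$, the bias $B_\mu(t)$ is a convex function of $V(t)$.
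\end{lemma}

All our lower bounds rest on this lemma. By convexity, a direction that is fitted once the variance reaches $v$ must have lost at least half of its bias at variance $v/2$. So a universal path cannot finish with the leading features before it starts on the others, and starting on the others adds variance.

\section{Eliminating double descent with scaled regularization}

The remedy of~\cite{YH22} fixes the ratios between the penalties and varies their common scale. We allow any positive definite matrix $P$, which may depend on $X$, $\Sigma$ and $\sigma$. The associated \emph{scaled path} is
\[
\hat\theta_\lambda=\arg\min_\theta\ \frac1n\norm{\mathbf y-X\theta}^2+\lambda\,\theta^TP\theta,\qquad t=1/\lambda\in[0,\infty].
\]

\begin{theorem}\label{thm:scaled}
\begin{enumerate}
\item[(a)] Suppose the eigenvalues of $G$ lie in $[1/\kappa,\kappa]$. If a scaled path is universal, then for every signal $\mu$ and every $t$,
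\[
\cE_\mu(t)\ \ge\ \frac1{5\kappa^2}\min\big\{\norm\mu^2,\ \norm\mu^{2/3},\ d\big\}.
\]
\item[(b)] Suppose $G=I$. For every $d$, the scaled path with $P=\diag(\sigma_1^2,2\sigma_2^2,\dots,d\sigma_d^2)$ is universal, and
\[
\min_t\cE_\mu(t)\ \le\ \min\Big\{\norm\mu^2,\ 2\Big(\sum_kk^2\mu_k^2\Big)^{1/3},\ d\Big\}.
\]
\end{enumerate}
\end{theorem}

For $G=I$ and signals on the first feature, the two bounds agree up to a factor $10$. For a Gaussian design with $d\le n/100$, the assumption of (a) holds with $\kappa=2$ with probability at least $1-2e^{-n/200}$~\cite{DS01}.

In the original units, with $\rho=\norm{\Sigma^{1/2}\theta^*}$, part (a) bounds the excess risk from below by
\[
\frac1{5\kappa^2}\min\Big\{\rho^2,\ \rho^{2/3}\Big(\frac{\sigma^2}{n}\Big)^{2/3},\ \frac{\sigma^2d}{n}\Big\}.
\]
As an example, take $G=I$, $\sigma_k^2=2^{1-k}$, $\sigma=1$, $\theta^*=e_1$ and $d\ge n^{1/3}$. Plain ridge with $\lambda=n^{-1/2}$ has excess risk at most $(4+\log_4n)/n$ by \eqref{eq:filter}. Every universal scaled path has excess risk at least $n^{-2/3}/5$.

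Part (b) also shows that widely different feature scales need not cause double descent. If $G=I$ and $\sigma_k^2=1/k$, then $P=I$. So plain ridge is U-shaped for every signal, although the condition number is $d$.

Theorem~\ref{thm:scaled} concerns exact elimination, and one may be content with making the peaks small. Define the \emph{peak height} of a positive risk curve as
\[
\sup_{t_1<t_2<t_3}\ \frac{\cE_\mu(t_2)}{\max\{\cE_\mu(t_1),\cE_\mu(t_3)\}}-1 .
\]
The next result shows that, in the worst case, scaled paths pay a factor of order $\epsilon^{-2}$ to keep the peak height below $\epsilon$.

\begin{proposition}\label{prop:peaks}
Suppose $G=I$, and let $\mathcal S_N=\{\mu:1\le\norm\mu^2\le N\}$.
\begin{enumerate}
\item[(a)] Let $C\ge1$ and $d>4C$, and let $N$ be sufficiently large in terms of $C$. If a scaled path satisfies $\min_t\cE_\mu(t)\le C\,\Emon_\mu$ on $\mathcal S_N$, then some $\mu\in\mathcal S_N$ has peak height at least $1/(8\sqrt C)$.
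\item[(b)] For all $d$, $N\ge1$ and integers $Q\ge5$, there is a scaled path for which every $\mu\in\mathcal S_N$ has $\min_t\cE_\mu(t)\le9Q\,\Emon_\mu$ and peak height at most $3/\sqrt Q$.
\end{enumerate}
\end{proposition}

\section{Eliminating double descent with a regularization schedule}

We now let the ratios between the penalties change along the path. This reduces the cost of exact elimination to a constant.

\subsection{An explicit schedule}

Let $\Gamma_k=\gamma_1+\dots+\gamma_k$, $\Gamma_0=0$ and $\Gamma=\Gamma_d$. For $x\in(0,\Gamma]$ and $t\in[0,\Gamma]$, define
\[
A_x=\begin{cases}1/(4x),&x\le\Gamma/2,\\(\Gamma-x)/\Gamma^2,&x>\Gamma/2,\end{cases}
\qquad
S_x(t)=\begin{cases}t-A_xt^2,&t\le2x,\\x,&t>2x,\end{cases}
\]
and put $S_0=0$. The schedule spends variance $S_{\Gamma_k}(t)$ on the first $k$ features. That is, it consists of the filters
\begin{equation}\label{eq:schedule}
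w_k(t)=\sqrt{\frac{S_{\Gamma_k}(t)-S_{\Gamma_{k-1}}(t)}{\gamma_k}},\qquad t\in[0,\Gamma].
\end{equation}

\begin{theorem}\label{thm:schedule}
For every design of rank $d$, the filters \eqref{eq:schedule} form a path on which each $w_k$ is nondecreasing. For every signal $\mu$, the risk $\cE_\mu(t)$ is convex in $t$, and
\[
\min_t\cE_\mu(t)\le\tfrac94\,\Emon_\mu .
\]
\end{theorem}

For $G=I$, this is Tikhonov regularization with the nonincreasing strengths $\lambda_k(t)=\sigma_k^2(1/w_k(t)-1)$. If in addition $d$ is even, then $w_k(t)=t/d$ for $k>d/2$, and for $k\le d/2$,
\[
w_k(t)^2=\begin{cases}
t^2/(4k(k-1)),&t<2k-2,\\
1-(2k-t)^2/(4k),&2k-2\le t\le2k,\\
1,&t>2k.
\end{cases}
\]

For a random design, ridge regression is not a filter. Nevertheless, its expected risk is at least that of a monotone filter in the orthogonal model, which gives the following comparison.

\begin{corollary}\label{cor:gauss}
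Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with $n\ge d+2$. For every $\mu$, the schedule satisfies
\[
\E_X\min_t\cE_\mu(t)\ \le\ \frac94\cdot\frac n{n-d-1}\,\inf_{\lambda>0}\E_X\,\cE_\mu(\mathrm{ridge}_\lambda).
\]
If the schedule is built from the constants $n/(n-d-1)$ in place of the $\gamma_k$, then $\E_X\cE_\mu(t)$ is convex in $t$, and its minimum obeys the same bound.
\end{corollary}

\subsection{The optimal constant}

For $C>1$, let
\begin{equation}\label{eq:J}
J(C)=\frac2{C-1}\log\frac{2\sqrt C}{\sqrt C+1}+2\log\frac C{C-1}-\frac2{C+\sqrt C}.
\end{equation}
We show in the appendix that $J$ is strictly decreasing. Let $C_*=2.149\ldots$ be the solution of $J(C)=1$.

\begin{theorem}\label{thm:sharp}
Suppose $G=I$.
\begin{enumerate}
\item[(a)] For every $d$, there is a universal path with $\min_t\cE_\mu(t)\le C_*\,\Emon_\mu$ for all $\mu$.
\item[(b)] For every $C<C_*$ there is $\delta>0$ such that, in every dimension $d$, every universal path satisfies
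\[
\sup_\mu\Big(\min_t\cE_\mu(t)-C\,\Emon_\mu\Big)\ \ge\ \delta d-1 .
\]
\end{enumerate}
\end{theorem}

Least squares has $\cE_\mu=d$. So a factor below $C_*$ requires an additive error of the same order as using no regularization at all.

The path in (a) is a filter plus a term that deliberately adds variance. For paths of Tikhonov estimators, Theorems~\ref{thm:schedule} and~\ref{thm:sharp} place the optimal factor in $[C_*,9/4]$. The explicit schedule is therefore within five percent of optimal.

A loss remains even if the benchmark is only plain ridge regression and the path is designed for the given spectrum.

\begin{theorem}\label{thm:ridge}
For every $C<2\log2$ there are $q\in(0,1)$ and $d_0$ with the following property. If $G=I$, $d\ge d_0$ and $\sigma_k^2=q^k$, then for every universal path there is a signal $\mu$ with
\[
\min_t\cE_\mu(t)>C\inf_{\lambda>0}\cE_\mu(\mathrm{ridge}_\lambda).
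\]
\end{theorem}

\subsection{Relation to early stopping}

Let $G=I$. Gradient descent on $\frac1{2n}\norm{\mathbf y-X\theta}^2$, started at zero with stepsize $\eta\le\sigma_1^{-2}$, gives the monotone filter $w_k=1-(1-\eta\sigma_k^2)^m$ after $m$ steps. Hence the schedule \eqref{eq:schedule} is also within a factor $9/4$ of optimally stopped gradient descent.

The lower bounds apply to early stopping as well. Consider gradient flow from zero with per-feature stepsizes, the continuous-time version of the remedy in~\cite{HY21}. Suppose the stepsizes, which may vary in time, do not depend on $\mathbf y$ or $\theta^*$, and the flow converges to least squares. Then the flow is a path. If it is free of epoch-wise double descent for all signals, it is subject to Theorems~\ref{thm:sharp}(b) and~\ref{thm:ridge}.

\section{Conclusion}

In underparameterized linear regression, double descent can be eliminated without knowing the signal. With fixed ratios between the penalties this can cost a polynomial factor, while a schedule costs at most $9/4$ relative to the best monotone filter. For orthogonal designs, the optimal factor over linear paths is $2.149\ldots$

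Two related constants for orthogonal designs remain undetermined. The optimal factor for paths of Tikhonov estimators lies in $[C_*,9/4]$. The optimal factor against plain ridge, in the worst case over spectra, lies in $[2\log2,C_*]$. Our results do not cover overparameterized models or neural networks.

\appendix

\section{Proof of Lemma~\ref{lem:convex}}

If the conditions hold, then $\cE_\mu$ is a convex function of the nondecreasing quantity $V(t)$, and so it is U-shaped.

Conversely, let the path be universal and fix $\mu$. The signal $\sqrt a\,\mu$ has risk $aB_\mu+V$, so this function is U-shaped for every $a\ge0$. Taking $a=0$ shows that $V$ is U-shaped. Since $V\ge0=V(0)$, it is nondecreasing. Dividing by $a$ and letting $a\to\infty$ shows that $B_\mu$ is U-shaped. Since $B_\mu\ge0=B_\mu(T)$, it is nonincreasing.

Take $t_1<t_2<t_3$, and write $V_i=V(t_i)$ and $B_i=B_\mu(t_i)$. Suppose $V_1<V_3$, and define $p\in[0,1]$ by $V_2=(1-p)V_1+pV_3$. We claim that
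\begin{equation}\label{eq:chord}
B_2\le(1-p)B_1+pB_3 .
\end{equation}
If $B_1=B_3$, this follows from monotonicity. Otherwise set $a=(V_3-V_1)/(B_1-B_3)>0$, so that $aB_1+V_1=aB_3+V_3$. The U-shape gives
\[
aB_2+V_2\le(1-p)(aB_1+V_1)+p(aB_3+V_3),
\]
which is \eqref{eq:chord}.

If $V_2=V_3>0$, then \eqref{eq:chord} with $t_1=0$, together with monotonicity, gives $B_2=B_3$. If $V(t)=0$, then $L(t)=0$ and $B_\mu(t)=\norm\mu^2$. Hence $B_\mu$ is a function of $V$, and this function is convex by \eqref{eq:chord}. \qed

\section{Proofs for scaled regularization}

Let $\tilde P=G^{-1/2}\Sigma^{-1/2}P\Sigma^{-1/2}G^{-1/2}$, with orthonormal eigenvectors $u_j$ and eigenvalues $p_1\le\dots\le p_d$. After rescaling $\lambda$, we may assume $p_1=1$. The matrix $\tilde W=(I+\lambda\tilde P)^{-1}$ has eigenvalues $w_j(t)=t/(t+p_j)$. Substituting $L=(\hat\Sigma+\lambda P)^{-1}X^T/n$ in \eqref{eq:risk} gives
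\begin{equation}\label{eq:scaledWV}
W=G^{-1/2}\tilde WG^{1/2},\qquad V=\norm{G^{-1/2}\tilde W}_F^2=\sum_jw_j^2\,u_j^TG^{-1}u_j .
\end{equation}
We will use the function $g(z)=1-(1+z)^{-2}$. It satisfies $(1-w_j(t))^2=1-g(t/p_j)$ and
\begin{equation}\label{eq:g}
\tfrac34z\le g(z)\le2z\qquad(0\le z\le1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:scaled}(a)}

By \eqref{eq:scaledWV} and the assumption on $G$,
\[
B_\mu(t)\ge\frac{\norm\mu^2}{\kappa^2(1+t)^2},\qquad V(t)\ge\frac1\kappa\sum_jw_j(t)^2 .
\]
If $t\le1$, the bias is at least $\norm\mu^2/(4\kappa^2)$. If $t\ge p_d$, the variance is at least $d/(4\kappa)$. It remains to treat $1\le t\le p_d$.

The unit vector proportional to $G^{-1/2}u_d$ is an eigenvector of $W$ for all $t$, with eigenvalue $w_d(t)$. As a signal, it has bias $1-g(t/p_d)$. By Lemma~\ref{lem:convex}, $g(t/p_d)$ is therefore a concave function of $V(t)$ that vanishes at $V=0$. Hence $V(t)/g(t/p_d)$ is nondecreasing. With $V(1)\ge1/(4\kappa)$ and \eqref{eq:g}, we obtain
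\[
V(t)\ge V(1)\,\frac{g(t/p_d)}{g(1/p_d)}\ge\frac{3t}{32\kappa}.
\]
The inequality of arithmetic and geometric means now gives
\[
\kappa^2\cE_\mu(t)\ge\frac{\norm\mu^2}{4t^2}+\frac{3t}{64}+\frac{3t}{64}\ge3\Big(\frac{9\norm\mu^2}{16384}\Big)^{1/3}\ge\frac{\norm\mu^{2/3}}5 ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:scaled}(b)}

The path consists of the filters $w_k=t/(t+k)$. Its bias is at most $t^{-2}\sum_kk^2\mu_k^2$, and its variance is at most $\int_0^\infty t^2(t+x)^{-2}dx=t$. The choices $t=0$, $t=(\sum_kk^2\mu_k^2)^{1/3}$ and $t=\infty$ give the risk bound.

To prove universality, define for $m\ge0$ and $t>0$
\[
F_m(t)=\sum_{i=1}^m\frac{it}{(t+i)^3},\qquad D_m(t)=F_m'(t)+\frac{3F_m(t)}{t+m}.
\]
We have $V'=2F_d>0$. So the derivative of $(1-w_k)^2$ with respect to $V$ is $-k^2/((t+k)^3F_d(t))$. By Lemma~\ref{lem:convex}, it suffices to show that $(t+k)^3F_d(t)$ is nondecreasing for each $k\le d$. Its derivative is at least $(t+k)^3D_d(t)$, so we need $D_d\ge0$.

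The $i$-th term of $F_m$ has derivative $i(i-2t)/(t+i)^4$, which settles the case $t\le1/2$. Now fix $t>1/2$ and regard $D_m$ as a sequence in $m$.

\emph{Step 1: the sequence rises and then falls.} Here either phase may be empty. A direct computation gives
\[
D_{m+1}-D_m=\frac{\Delta_m}{(t+m)(t+m+1)},\qquad
\Delta_m=\frac{(m+1)(t+m)}{(t+m+1)^2}-3F_m .
\]
For $m\ge1$ and $x=t+m$, we further have
\[
x^3(\Delta_m-\Delta_{m-1})=3t^2-(2t-1)x-(t+1)\frac x{x+1}-t\,\frac x{x+1}\cdot\frac{2x+1}{x+1}.
\]
The right side is decreasing in $x$, so $\Delta_m$ rises and then falls. As $\Delta_0>0$, the sequence $\Delta_m$ changes sign at most once, from positive to negative. Hence $D_m$ rises and then falls. Since $D_0=0$, it follows that $D_d\ge\min\{0,\lim_mD_m\}$.

\emph{Step 2: the limit is nonnegative.} The limit equals $V_\infty''(t)/2$, where $V_\infty(t)=t^2\sum_{i\ge1}(t+i)^{-2}$. Let $h(s)=s/(e^s-1)$. Integrating by parts twice,
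\[
V_\infty(t)=t^2\int_0^\infty e^{-ts}h(s)\,ds=t-\frac12+\int_0^\infty e^{-ts}h''(s)\,ds .
\]
The function $h$ is convex, because $h(s)+s/2=(s/2)\coth(s/2)$ and $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$. Thus $V_\infty''(t)=\int_0^\infty s^2e^{-ts}h''(s)\,ds\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:peaks}}

\emph{Part (a).} We first find a large gap among the $p_j$. The signal $\sqrt Ne_1$ has $\Emon_\mu\le1$. So there is $t_0$ with $N/(1+t_0)^2\le C$ and $V(t_0)\le C$. Each $p_j\le t_0$ contributes at least $1/4$ to $V(t_0)$. There are thus at most $4C<d$ such indices, and for large $N$ they include $j=1$. Consequently, some $1\le K\le4C$ satisfies
\[
p_{K+1}/p_K\ \ge\ r:=\big(\sqrt{N/C}-1\big)^{1/(4C)} .
\]
Write $p=p_{K+1}$.

Next we bound the variance just after the gap. Choose $\mu$ in the span of $e_1,\dots,e_{K+1}$, orthogonal to $u_1,\dots,u_K$, with $\norm\mu^2=N$. Then $\Emon_\mu\le2K$, so some point of the path has risk at most $2CK\le8C^2$. For $t\le p$ the bias is at least $N/4>8C^2$. That point therefore has $t>p$, and so $V(p)\le2CK$.

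For $j>K$ we have $w_j(zp)\le zp/p_j\le2z\,w_j(p)$. Hence $V(zp)\le K+8CKz^2$. We take $z=(8C)^{-1/2}$, so that $V(zp)\le2K$.

Finally, consider the signal $\sqrt a\,u_{K+1}$ with $a=8K/(3z)$. It lies in $\mathcal S_N$ for large $N$. Its risk is $a$ at $t=0$. By \eqref{eq:g}, its risk at $t=zp$ is at most $a-\frac34az+2K=a$. For large $N$ the point $t=p/\sqrt r$ lies in between, and the risk there is at least $(a+K)(1+r^{-1/2})^{-2}$. Since $K/a=3z/8>1/(8\sqrt C)$ and $r\to\infty$ as $N\to\infty$, the claim follows.

\medskip
\emph{Part (b).} Starting from $d$, repeatedly divide by $Q$ and round down. This gives $0=K_0<K_1<\dots<K_\ell=d$ with
\[
QK_{j-1}\le K_j<Q(K_{j-1}+1).
\]
Let block $j$ consist of the features $K_{j-1}<k\le K_j$. We first study the path of filters that fits the blocks one after another. In stage $j$, the earlier blocks have weight $1$, the later blocks have weight $0$, and the common weight of block $j$ rises linearly from $0$ to $1$.

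Let $w'$ be a monotone filter with variance $v$, so that $w'_k\le\sqrt{v/k}$. If $v\le1/4$, the zero filter has risk at most $4\cE_\mu(w')$. Otherwise, stop at the end of the first stage with $K_j\ge\min\{4v,d\}$. The variance there is at most $Q(4v+1)\le8Qv$. Every omitted feature has $w'_k\le1/2$, so the bias is at most four times that of $w'$. The best risk on this path is thus at most $8Q\,\Emon_\mu$.

The risk is convex within each stage. To bound the peak height, we may therefore take $t_2$ to be the end of a stage $j$ with $1\le j<\ell$. Put $K=K_j$, $M=K_{j+1}-K_j\ge(Q-1)K$ and $a=\sum_{k>K}\mu_k^2$. The risk at $t_2$ is $K+a$. At earlier points it is at least $a$. At later points it is at least
\[
K+\min_w\big(a(1-w)^2+Mw^2\big)\ \ge\ K+a-a^2/M .
\]
The smaller of the two drops is at most $\min\{K,a^2/M\}\le a\sqrt{K/M}\le(K+a)/\sqrt{Q-1}$. So the peak height is at most $1/(\sqrt{Q-1}-1)<3/\sqrt Q$.

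Now take the diagonal penalty with $P_{kk}=r^{2j}\sigma_k^2$ on block $j$, for a large number $r$. Assign $t\in[r^{2j-1},r^{2j+1})$ to stage $j$, extending the first interval to $0$ and the last to $\infty$. Map $t$ to the point of that stage with weight $t/(t+r^{2j})$. This map preserves order and changes each weight by at most $1/r$. Moreover, every point of the stagewise path is within $1/r$ of its image in each weight. Hence corresponding risks differ by $o(1)$ as $r\to\infty$, uniformly on $\mathcal S_N$.

On $\mathcal S_N$, every filter has risk at least $(1-m)^2+m^2\ge1/2$, where $m$ is its largest weight. So the relative differences also tend to zero, and both claims hold for large $r$. \qed

\section{Proofs for regularization schedules}

\subsection{Proof of Theorem~\ref{thm:schedule}}

The coefficient $A_x$ is strictly decreasing in $x$ and satisfies $0\le A_x\le1/(4x)$. Each $S_x$ is concave, nondecreasing and continuously differentiable on $[0,\Gamma]$, and it equals $x$ for $t\ge\min\{2x,\Gamma\}$. Also $S_\Gamma(t)=t$.

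Fix $k$, and let $x=\Gamma_{k-1}$, $x'=\Gamma_k$ and $s=\min\{2x,\Gamma\}$. Then
\[
w_k(t)=t\sqrt{\frac{A_x-A_{x'}}{\gamma_k}}\quad(0\le t<s),\qquad
w_k(t)=\sqrt{\frac{S_{x'}(t)-x}{\gamma_k}}\quad(s\le t\le\Gamma).
\]
The first piece is empty for $k=1$. Both pieces are concave and nondecreasing. If $0<s<\Gamma$, then $w_k^2$ is positive and continuously differentiable at $s$, so the slopes of the two pieces agree. Hence $w_k$ is concave and nondecreasing on $[0,\Gamma]$. It has $w_k(0)=0$, and $w_k(t)=1$ for $t\ge\min\{2\Gamma_k,\Gamma\}$. By concavity,
\begin{equation}\label{eq:wlower}
w_k(t)\ge\min\{1,\ t/(2\Gamma_k)\}.
\end{equation}

The variance telescopes to $S_\Gamma(t)=t$. Each $1-w_k$ is nonnegative and convex, and so its square is convex. By \eqref{eq:filter}, $\cE_\mu(t)$ is convex.

Let $w'$ be a monotone filter with variance $v$. Then $v\ge\Gamma_k(w'_k)^2$, so $w'_k\le z_k:=\sqrt{v/\Gamma_k}$. If $9v/4\ge\Gamma$, the endpoint of the path has risk $\Gamma\le\frac94\cE_\mu(w')$. Otherwise take $t=9v/4$. Using \eqref{eq:wlower} and the identity $\frac32(1-z)-(1-\frac98z^2)=\frac98(z-\frac23)^2$, we get
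\[
1-w_k(t)\le\big(1-\tfrac98z_k^2\big)_+\le\tfrac32(1-z_k)_+\le\tfrac32(1-w'_k).
\]
So the bias and the variance at $t$ are each at most $9/4$ times those of $w'$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Fix $\lambda>0$, and let $L$ and $W$ belong to ridge regression. Set
\[
\bar w_k=\E_XW_{kk}=\E_X\big[(\hat\Sigma+\lambda I)^{-1}\hat\Sigma\big]_{kk}\in[0,1].
\]
Changing the sign of a column of $X$ preserves its law, so $\E_XW$ is diagonal. Jensen's inequality gives $\E_XB_\mu\ge\sum_k\mu_k^2(1-\bar w_k)^2$.

Next, $W_{kk}$ is the inner product of the $k$-th row $\ell_k$ of $L$ with the $k$-th column of $X$. By the Cauchy--Schwarz inequality, $\bar w_k^2\le n\sigma_k^2\,\E_X\norm{\ell_k}^2$. Summing over $k$ gives $\sum_k\bar w_k^2\le\E_XV$. Therefore
\begin{equation}\label{eq:ridgelower}
\E_X\,\cE_\mu(\mathrm{ridge}_\lambda)\ge\sum_k\Big(\mu_k^2(1-\bar w_k)^2+\bar w_k^2\Big).
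\end{equation}

We claim that $\bar w$ is monotone. With $\xi_k=\log\sigma_k^2$, expansion in principal minors gives
\[
\Psi(\xi):=\E_X\log\det(\lambda I+\hat\Sigma)=\E\log\sum_{U\subseteq\{1,\dots,d\}}\lambda^{d-|U|}\det(G_{UU})\exp\Big(\sum_{k\in U}\xi_k\Big).
\]
The minors are nonnegative. The law of $G$ does not depend on $\xi$ and is invariant under permutations of the features. So $\Psi$ is convex and symmetric. Its gradient is $\bar w$, where differentiation under the expectation is justified by $0\le W_{kk}\le1$.

Let $\xi'$ be $\xi$ with coordinates $j$ and $k$ exchanged. Convexity gives
\[
0\le\langle\nabla\Psi(\xi)-\nabla\Psi(\xi'),\xi-\xi'\rangle=2(\bar w_j-\bar w_k)(\xi_j-\xi_k).
\]
If $\xi_j=\xi_k$, then $\bar w_j=\bar w_k$ by symmetry. This proves the claim.

By Theorem~\ref{thm:schedule}, $\min_t\cE_\mu(t)\le\frac94\cE_\mu(\bar w)$ for almost every $X$. The mean of the inverse Wishart distribution gives $\E_X\gamma_k=n/(n-d-1)$. Taking expectations and using \eqref{eq:ridgelower} proves the first statement.

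For a deterministic filter, the expected risk is \eqref{eq:filter} with each $\gamma_k$ replaced by its mean. The proof of Theorem~\ref{thm:schedule} works for any positive weights in \eqref{eq:filter}, so the second statement follows in the same way. \qed

\subsection{A lemma for the lower bounds}

Let $G=I$ and fix a universal path. By Lemma~\ref{lem:convex}, $B_{e_k}(t)=\beta_k(V(t))$ for a convex nonincreasing function $\beta_k$ with $\beta_k(0)=1$ and $\beta_k(V(T))=0$. We extend $\beta_k$ by zero to $[0,\infty)$, which preserves convexity.

\begin{lemma}\label{lem:budget}
\begin{enumerate}
\item[(i)] For every $v\ge0$, we have $\sum_{k=1}^d\big(1-\sqrt{\beta_k(v)}\big)^2\le v$.
\item[(ii)] Let $b\ge0$ and $v>0$. If $\min_t\cE_{\sqrt a\,e_k}(t)\le ab+v$ for all $a>0$, then $\beta_k(v)\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $X\Sigma^{-1/2}/\sqrt n$ has orthonormal columns, so $V\ge\norm W_F^2$. In particular $V(T)\ge d$. Every $v\le d$ is thus the variance at some point of the path. At that point, the triangle inequality gives $\norm{We_k}\ge1-\sqrt{\beta_k(v)}\ge0$. Squaring and summing proves the claim. For $v>d$ the claim is trivial.

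(ii) Assume $\beta_k(v)>0$. Since $\beta_k$ eventually vanishes, it has a negative subgradient at $v$, which we write as $-1/a$. Then $v$ minimizes $v'\mapsto a\beta_k(v')+v'$. For this $a$, the hypothesis gives $a\beta_k(v)+v\le ab+v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{The extremal profile.} Let $C>1$, $c=\sqrt C$ and $s_0=(c-1/c)^2$. Define
\[
b_C(s)=\begin{cases}1-s/(C-1),&0\le s\le s_0,\\(c-\sqrt s)_+^2,&s\ge s_0,\end{cases}
\qquad f_C(s)=1-\sqrt{b_C(s)} .
\]
The linear piece is the tangent from $(0,1)$ to the convex curve $(c-\sqrt s)_+^2$. Hence $b_C$ is the greatest convex function on $[0,\infty)$ that lies below $\min\{1,(c-\sqrt s)_+^2\}$. The function $f_C$ is nondecreasing and equals $1$ on $[C,\infty)$. We claim that
\begin{equation}\label{eq:integral}
\int_0^\infty f_C(v/x)^2\,dx=v\int_0^\infty\frac{f_C(s)^2}{s^2}\,ds=v\,J(C).
\end{equation}
On $[0,s_0]$, the substitution $y=\sqrt{b_C(s)}$ gives the contribution
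\[
\frac1{C-1}\int_{1/c}^1\frac{2y\,dy}{(1+y)^2}=\frac2{C-1}\log\frac{2c}{c+1}-\frac1{(c+1)^2}.
\]
On $[s_0,C]$, the substitution $y=\sqrt s$ gives
\[
\int_{c-1/c}^{c}\frac{2(y-c+1)^2}{y^3}\,dy=2\log\frac C{C-1}-\frac2{c(c+1)}-\frac1C+\frac1{(c+1)^2}.
\]
The interval $[C,\infty)$ contributes $1/C$. The three terms add up to \eqref{eq:J}.

As a greatest convex minorant, $b_C$ is nondecreasing in $C$. If $C<C'$, then $b_C=0<b_{C'}$ on $(C,C')$. So $J$ is strictly decreasing. Since $J(2)\approx1.117$ and $J(2.2)\approx0.966$, the root $C_*$ exists and is unique.

\medskip
\emph{Part (a).} Take $C=C_*$. For $t\in[0,Cd]$, let $w_k(t)=f_C(t/k)$. By monotonicity of $f_C$ and \eqref{eq:integral}, we have $\norm{w(t)}^2\le t$. Since $n>d$, there is a unit vector $\nu\in\R^n$ with $X^T\nu=0$. Define
\[
L(t)=\diag(w(t))\,(X^TX)^{-1}X^T+\frac{\sqrt{t-\norm{w(t)}^2}}{\sigma_1\sqrt n}\;e_1\nu^T .
\]
This is a path with $W=\diag(w(t))$ and $V(t)=t$. Its risk $\sum_k\mu_k^2\,b_C(t/k)+t$ is convex in $t$, so it is universal.

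Let $w'$ be a monotone filter with variance $v\le d$, so that $w'_k\le\sqrt{v/k}$. At $t=Cv$,
\[
b_C(t/k)\le C\big(1-\sqrt{v/k}\big)_+^2\le C(1-w'_k)^2 .
\]
Hence $\cE_\mu(t)\le C\,\cE_\mu(w')$.

\medskip
\emph{Part (b).} The supremum is nonincreasing in $C$, so we may assume $2\le C<C_*$. Then $\epsilon:=J(C)-1>0$. Denote the supremum by $H$. The signal $\mu=0$ shows that $H\ge0$, and we may assume $H<\infty$.

For $z\in(0,1]$, consider the monotone filter whose first $k$ entries are $z$ and whose other entries are zero. Comparing with it gives
\[
\min_t\cE_{\sqrt a\,e_k}(t)\le aC(1-z)^2+Ckz^2+H\qquad\text{for all }a>0 .
\]
By Lemma~\ref{lem:budget}(ii) with $s=Cz^2$, we get $\beta_k(H+ks)\le(c-\sqrt s)^2$ for $0<s\le C$. The function $s\mapsto\beta_k(H+ks)$ is convex, nonincreasing and at most $1$. By the maximality of $b_C$,
\[
\beta_k(H+ks)\le b_C(s)\qquad\text{for all }s\ge0 .
\]

Since $C\ge2$, we have $\sqrt{b_C(s)}\ge b_C(s)\ge1-s$, and so $f_C(s)\le\min\{1,s\}$. Lemma~\ref{lem:budget}(i) and \eqref{eq:integral} now give, for every $v>0$,
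\[
H+v\ \ge\ \sum_{k=1}^df_C(v/k)^2\ \ge\ \int_1^df_C(v/x)^2\,dx\ \ge\ (1+\epsilon)v-1-\frac{v^2}d .
\]
Choosing $v=\epsilon d/2$ yields $H\ge\epsilon^2d/4-1$. \qed

\subsection{Proof of Theorem~\ref{thm:ridge}}

We may assume $C\ge1$. Let $\phi(y)=(1-\sqrt{1-y})^2$, which is increasing and at most $y^2$ on $[0,1]$. For $\alpha\in[0,1)$, put
\[
\Phi_\alpha(x)=\phi\big((1-\alpha)\min\{1,1/x\}\big).
\]
As $\alpha\downarrow0$, monotone convergence gives
\[
\int_0^\infty\Phi_\alpha(x)\,dx\ \longrightarrow\ 1+\int_0^1\frac{dy}{(1+\sqrt{1-y})^2}=2\log2 .
\]
We can therefore choose $q\le1/2$ and $d_0\ge2$ such that $\alpha=Cq$ satisfies
\begin{equation}\label{eq:choice}
\int_0^\infty\Phi_\alpha(x)\,dx>C+3/\sqrt{d_0}.
\end{equation}

Let $d\ge d_0$, and suppose that some universal path is within a factor $C$ of optimally tuned ridge for all signals. Ridge with $\lambda=q^{k+1/2}$ has $(1-w_k)^2\le q$. Its variance is at most $k+\sum_{j\ge1}q^{2j-1}\le k+1$. Lemma~\ref{lem:budget}(ii) thus gives $\beta_k(C(k+1))\le\alpha$. Since $\beta_k$ is convex and nonincreasing with $\beta_k(0)=1$,
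\[
1-\beta_k(Cs)\ge(1-\alpha)\min\{1,\ s/(k+1)\}\qquad\text{for all }s>0 .
\]
By Lemma~\ref{lem:budget}(i) and $\Phi_\alpha(x)\le\min\{1,x^{-2}\}$,
\[
Cs\ \ge\ \sum_{k=1}^d\Phi_\alpha\Big(\frac{k+1}s\Big)\ \ge\ \int_2^d\Phi_\alpha(x/s)\,dx\ \ge\ s\int_0^\infty\Phi_\alpha(x)\,dx-2-\frac{s^2}d .
\]
For $s=\sqrt d$, this contradicts \eqref{eq:choice}. \qed

\end{document}
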